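\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the optimal disclosure rule\\ for an informed broker facing many traders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bergault, Cardaliaguet and Yan studied a linear-quadratic Stackelberg game in which a broker knows the drift of an asset and his clients infer it from his trades. They showed that, in the mean field game, it is optimal to reveal nothing up to a deterministic time and everything just after it, and that the same control is nearly optimal against $N$ clients. We give a short, self-contained proof of both statements. It uses ordinary differential equations, the tower property and one completion of squares, and needs no stochastic calculus or operator series. The argument also removes their smallness condition on the permanent impact, requires only second moments, and improves the finite-player error from $O(N^{-1/2})$ to $O(N^{-1})$.
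\end{abstract}

\tableofcontents

\section{Introduction}

A broker who knows where a price is heading would like to trade on that knowledge. If his clients watch his hedging orders, those orders tell them what he knows. The clients then trade in the same direction, which earns him fees but pushes his inventory the wrong way. The choice of a hedge is therefore also a choice of what to disclose, and when.

Games between a broker and informed clients are studied by Cartea and S\'anchez-Betancourt \cite{CS} and by Bergault and S\'anchez-Betancourt \cite{BS}. Bergault, Cardaliaguet and Rainer \cite{BCR} introduced mean field games (MFG) in which the leader holds the private information and leaks it through her control. Gu and Zhang \cite{GZ} discuss the control of information more generally. Our subject is the main result of Bergault, Cardaliaguet and Yan \cite[Result 1, Theorems 4.3 and 5.1]{BCY}. For small permanent impact, they find that it is optimal for the informed broker to disclose the drift all at once, at a deterministic time. If the initial inventories have fourth moments, his control loses $O(N^{-1/2})$ against $N$ traders.

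Their proof, the only one we know, solves backward stochastic Hamilton--Jacobi equations for the traders and for the broker. It finds the equilibrium through two Neumann series, one on processes and one on kernels, which is why the impact must be small. The broker's value is then expanded into iterated integrals and rearranged as a linear functional of the second moment of the traders' estimate of the drift. The finite game requires estimates on empirical moments and an a priori bound on the broker's control.

We replace these steps by two identities. The first (Lemma \ref{lem:linear}) turns the traders' optimality condition into a feedback rule, for any filtration. It gives existence and uniqueness together, in both the mean field game and the finite game. The second (Lemma \ref{lem:square}) writes the payoff of \emph{every} control of the broker as a constant, plus a reward for disclosure, minus a square. To obtain it we differentiate a quadratic function evaluated at the true drift. The true drift does not move, so the ordinary chain rule applies, and we replace it by the traders' estimate only after taking expectations. Both theorems are read off from this identity. We also verify that the coefficient of the drift in the optimal control does not vanish identically. This is needed for the control to reveal the drift, and is left implicit in \cite{BCY}.

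The ingredients have known sources. The reduction to the second moment of the estimate, and its optimization by a single jump, are the central idea of \cite{BCY}. Similar reductions are used in quadratic persuasion problems by Tamura \cite{Tam} and by Sayin, Akyol and Ba\c{s}ar \cite{SAB}. Working from the first-order condition follows Bank, Soner and Vo\ss{} \cite{BSV} and, for games, \cite{CJ,NV,BS}. The splitting of a trader's rate into a mean and a deviation appears in Cardaliaguet and Lehalle \cite[Section 3]{CL}, who solve the game without an unknown drift for every value of the impact. Completion of squares is the classical verification method of linear-quadratic control. No result of these papers is used in our proofs.

Section \ref{sec:model} recalls the model and summarizes the results, and Section \ref{sec:mfg} defines the mean field problem. The proofs occupy Sections \ref{sec:solution} and \ref{sec:finite}. Our coefficients correct some slips in the printed formulas of \cite{BCY} (Remark \ref{rem:compare}), so Section \ref{sec:example} supplies a new example with an interior critical time.

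\section{Model and Main Results}\label{sec:model}

\subsection{Market Dynamics}

The \emph{parameters} of the model are $T,\eta,a,\phi,\eta^B,a^B,\phi^B>0$ and $b\ge0$. A trader who buys from the broker at rate $\nu$ holds the inventory $Q_t=Q_0+\int_0^t\nu_s\dd s$. Let $v_t$ be the average of the traders' rates and $M_t$ the average of their squares. The price has drift $bv_t+\mu$, where $\mu$ is a square-integrable random variable known only to the broker. The broker hedges at rate $\nu^B$ and holds
\[
Q^B_t=Q^B_0+\int_0^t(\nu^B_s-v_s)\dd s,\qquad Q_0^B\in\R .
\]

The drift $\mu$ and the control $\nu^B$ are defined on a probability space $\Omega^B$, which the broker may enlarge in order to randomize. The traders' initial inventories are i.i.d., square-integrable, and independent of the pair $(\mu,\nu^B)$. We realize them as the coordinates of a second factor in a product space $\Omega$. \emph{A bar denotes integration over this factor}, so that, for instance, $\bar Q_0=\E[Q_0]$.

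\subsection{Objectives and Information}

As in \cite[(2.1) and (2.2)]{BCY}, a trader maximizes
\begin{equation}\label{eq:trader}
\E\int_0^T\big\{Q_t(bv_t+\mu)-\eta\nu_t^2-2aQ_t\nu_t-\phi Q_t^2\big\}\dd t,
\end{equation}
and the broker maximizes
\begin{equation}\label{eq:broker}
\E\int_0^T\big\{Q^B_t(bv_t+\mu)+\eta M_t-\eta^B(\nu^B_t)^2-2a^BQ^B_t(\nu^B_t-v_t)-\phi^B(Q^B_t)^2\big\}\dd t .
\end{equation}
Put $\ell(y,z,u,v)=y(bv+z)+\eta v^2-\eta^Bu^2-\phi^By^2$ and
\[
J(\nu^B,v)=\E\Big[\int_0^T\ell(Q^B_t,\mu,\nu^B_t,v_t)\dd t-a^B(Q^B_T)^2\Big].
\]
Since $2Q^B(\nu^B-v)$ is the derivative of $(Q^B)^2$, the broker's payoff \eqref{eq:broker} equals
\begin{equation}\label{eq:brokerJ}
J(\nu^B,v)+a^B(Q_0^B)^2+\eta\,\E\int_0^T(M_t-v_t^2)\dd t .
\end{equation}

The broker's admissible set $\mathcal A^B$ consists of all measurable processes on $\Omega^B$ with $\E\int_0^T(\nu^B_t)^2\dd t<\infty$. His control determines the public information and the traders' estimate of the drift:
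\[
\F_t=\sigma(\nu^B_s:s\le t),\qquad \mu_t=\E[\mu\mid\F_t].
\]

\begin{remark}
Equations between rates hold $\mathrm dt\otimes\mathrm d\mathbb P$-almost everywhere. We need no regularity of filtrations, because for any filtration $(\G_t)$ and any $Z\in L^2([0,T]\times\Omega)$ some progressive process equals $\E[Z_t\mid\G_t]$ for almost every $t$. For $Z_t\equiv\xi$, take the $L^2$ limit of the step processes $\E[\xi\mid\G_{\lfloor nt\rfloor/n}]$. They converge to $\E[\xi\mid\G_t]$ at each continuity point of the monotone function $t\mapsto\|\E[\xi\mid\G_t]\|_2$. The general case follows by density of sums of products $f(t)\xi$. We always use such versions.
\end{remark}

\subsection{Main Results}

The following summarizes Theorems \ref{thm:mf} and \ref{thm:finite}.

\begin{result}
Let $b\ge0$, and let $\mu$ and the i.i.d.\ initial inventories be square-integrable.

In the mean field game there is a time $t_c\in[0,T]$, depending only on the parameters, and an optimal control of the broker that reveals nothing on $[0,t_c]$ and reveals $\mu$ completely on $(t_c,T]$. This control is explicit, and analytic in time on each of the two intervals.

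In the game with $N\ge\max\{1,b/(2a)\}$ traders, the same control is optimal up to $C/N$, with $C$ independent of $N$.
\end{result}

\section{The Mean Field Stackelberg Problem}\label{sec:mfg}

\subsection{Equilibrium among the Traders}

Fix $\nu^B\in\mathcal A^B$. The representative trader observes $\F^r_t=\F_t\vee\sigma(Q_0)$ and chooses a rate in the set $\mathcal A^r$ of square-integrable $(\F^r_t)$-progressive processes.

\begin{definition}
An \emph{MFG equilibrium} for $\nu^B$ is a pair $(\nu,m)$ with two properties. First, $m_t$ is the conditional law of $\nu_t$ given $\F_t$, for almost every $t$. Second, $\nu$ maximizes \eqref{eq:trader} over $\mathcal A^r$ when $v_t=\int x\,m_t(\mathrm dx)$ is held fixed.
\end{definition}

For every $Z\in L^2(\Omega)$ we have
\begin{equation}\label{eq:commute}
\overline{\E[Z\mid\F^r_t]}=\E[\bar Z\mid\F^r_t]=\E[\bar Z\mid\F_t]=\E[Z\mid\F_t].
\end{equation}
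This is clear when $Z$ is a variable on $\Omega^B$ times a function of $Q_0$, and follows in general by density. In particular, $v=\bar\nu$ at an equilibrium.

\subsection{The Problem of the Informed Broker}

\begin{definition}\label{def:broker}
Let $H^B(\nu^B)$ be the infimum of \eqref{eq:broker} over the MFG equilibria for $\nu^B$, where $v_t$ and $M_t$ are the first two moments of $m_t$. The broker's problem is to maximize $H^B$ over $\mathcal A^B$.
\end{definition}

Lemma \ref{lem:mfg} shows that there is exactly one equilibrium for each $\nu^B$.

\section{Optimal Disclosure Strategy}\label{sec:solution}

We first solve one linear equation. We then deduce the traders' response, and finally optimize the broker's payoff.

\subsection{Explicit Solution of a Linear Forward-Backward Equation}\label{sec:linear}

For $\alpha\ge0$ and $\beta\in\R$, define $(k,h)=(k^{\alpha,\beta},h^{\alpha,\beta})$ by
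\begin{equation}\label{eq:kh}
2\eta k'=(2\eta k-\beta)k-2\phi,\quad k_T=\frac\alpha\eta;\qquad\quad
2\eta h'=(2\eta k-\beta)h-1,\quad h_T=0 .
\end{equation}
The quadratic $(2\eta k-\beta)k-2\phi$ has one negative and one positive root. As $k_T\ge0$, the backward solution stays between $k_T$ and the positive root. Hence $k$, and then $h$, exist and are analytic on $[0,T]$.

\begin{lemma}\label{lem:linear}
Let $(\G_t)$ be any filtration and let $x,\xi\in L^2(\Omega)$, with $x$ being $\G_0$-measurable. The equation
\[
\mathrm E(\alpha,\beta;x,\xi):\qquad
2\eta v_t=\E\Big[\int_t^T(\beta v_s+\xi-2\phi X_s)\dd s-2\alpha X_T\Bigm|\G_t\Big],\qquad X_t=x+\int_0^tv_s\dd s,
\]
has exactly one square-integrable progressive solution $v$. It is given by the feedback
\[
v_t=h_t\,\E[\xi\mid\G_t]-k_tX_t .
\]
In particular, the solution of $\mathrm E(\alpha,0;x,0)$ is $g^\alpha_t\,x$, where $g^\alpha_t=-k^{\alpha,0}_t\exp(-\int_0^tk^{\alpha,0}_s\dd s)$.
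\end{lemma}

\begin{proof}
For any square-integrable progressive $v$, \eqref{eq:kh} gives, path by path,
\[
2\eta\frac{\mathrm d}{\mathrm dt}(h\xi-kX)+\beta v+\xi-2\phi X=(\beta-2\eta k)(v+kX-h\xi).
\]
Integrate over $[t,T]$ and condition on $\G_t$. With $e_t=v_t+k_tX_t-h_t\E[\xi\mid\G_t]$, the tower property shows that $\mathrm E(\alpha,\beta;x,\xi)$ is equivalent to
\[
2\eta e_t=\E\Big[\int_t^T(\beta-2\eta k_s)e_s\dd s\Bigm|\G_t\Big].
\]
This holds if $e=0$. Conversely, it implies $\|e_t\|_2\le C\int_t^T\|e_s\|_2\dd s$, so $e=0$ by Gronwall's lemma. Finally, $e=0$ is a linear differential equation for $X$ with $X_0=x$, and its unique solution gives a square-integrable progressive $v$.
\end{proof}

\subsection{Response of the Representative Trader}

Let $\alpha\ge0$, and fix a filtration $(\G_t)$ and a process $\theta\in L^2([0,T]\times\Omega)$. On square-integrable $(\G_t)$-progressive rates $\nu$, consider the quadratic functional
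\begin{equation}\label{eq:single}
\E\int_0^T\big\{Q_t\theta_t-\eta\nu_t^2-2\alpha Q_t\nu_t-\phi Q_t^2\big\}\dd t .
\end{equation}
It is concave, because $\int_0^T2Q_t\nu_t\dd t=Q_T^2-Q_0^2$. By Fubini's theorem, its derivative in the direction $\delta$ is
\[
\E\int_0^T\delta_t\Big\{\int_t^T(\theta_s-2\phi Q_s)\dd s-2\alpha Q_T-2\eta\nu_t\Big\}\dd t.
\]
Hence $\nu$ is a maximizer if and only if
\begin{equation}\label{eq:foc}
2\eta\nu_t=\E\Big[\int_t^T(\theta_s-2\phi Q_s)\dd s-2\alpha Q_T\Bigm|\G_t\Big].
\end{equation}

\begin{lemma}\label{lem:mfg}
Each $\nu^B\in\mathcal A^B$ has exactly one MFG equilibrium. With $(k,h)=(k^{a,b},h^{a,b})$, it is given by
\begin{equation}\label{eq:response}
\bar\nu_t=h_t\mu_t-k_t\bar Q_t,\qquad \nu_t=\bar\nu_t+g^a_t\,(Q_0-\bar Q_0).
\end{equation}
Moreover, $H^B(\nu^B)-J(\nu^B,\bar\nu)$ does not depend on $\nu^B$.
\end{lemma}

\begin{proof}
A rate $\nu\in\mathcal A^r$ defines an equilibrium if and only if it satisfies \eqref{eq:foc} with $\alpha=a$, $\theta=b\bar\nu+\mu$ and $\G=\F^r$. Split this equation into its average over $Q_0$ and the remainder. By \eqref{eq:commute}, the average says that $\bar\nu$ solves $\mathrm E(a,b;\bar Q_0,\mu)$ for $(\F_t)$. The remainder says that $\nu-\bar\nu$ solves $\mathrm E(a,0;Q_0-\bar Q_0,0)$ for $(\F^r_t)$. Lemma \ref{lem:linear} gives \eqref{eq:response}. Conversely, the solution of the second equation has average zero, so the sum of the two solutions is an equilibrium. The last claim follows from \eqref{eq:brokerJ}, since $M_t-\bar\nu_t^2=(g^a_t)^2\Var(Q_0)$.
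\end{proof}

\subsection{Optimal Control of the Broker}

Given continuous functions $k,h$ on $[0,T]$, define $\kappa,p,r,P,R,G$ as follows, where $c$ stands for $p+\kappa+b/(2\eta^B)$:
\begin{equation}\label{eq:ode}
\begin{aligned}
\kappa'&=\kappa^2-\phi^B/\eta^B, &\qquad P'&=2kP-\eta k^2-\eta^Bp(p+2k),\\
p'&=\kappa p+kc, & R'&=kR-2hP+2\eta kh-2\eta^B(pr+kr-hp),\\
r'&=\kappa r-hc-1/(2\eta^B), & G'&=-hR-\eta h^2-\eta^Br(r-2h).
\end{aligned}
\end{equation}
The terminal values are $\kappa_T=a^B/\eta^B$ and $p_T=r_T=P_T=R_T=G_T=0$. The equation for $\kappa$ is that of $k$ in \eqref{eq:kh}, with the broker's parameters and $\beta=0$. Taken in the order $p,r,P,R,G$, the others are scalar linear equations. So all six functions exist on $[0,T]$, and they are analytic if $k$ and $h$ are.

For $\nu^B\in\mathcal A^B$, the function $t\mapsto\Var(\mu_t)$ is nondecreasing and bounded by $\Var(\mu)$. Let
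\[
\tau(\lambda)=T\wedge\inf\{t:\Var(\mu_t)>\lambda\}
\]
be the time at which it passes the level $\lambda$. The next lemma says that each unit of variance disclosed at time $t$ earns the broker $G_t$.

\begin{lemma}\label{lem:square}
Let $k,h$ be continuous and let $\nu^B\in\mathcal A^B$. Define $v,X,Y$ by
\[
v_t=h_t\mu_t-k_tX_t,\qquad X_t=\bar Q_0+\int_0^tv_s\dd s,\qquad Y_t=Q_0^B+\int_0^t(\nu^B_s-v_s)\dd s .
\]
Then, with a constant $J_0$ that does not depend on $\nu^B$,
\begin{equation}\label{eq:key}
J(\nu^B,v)=J_0+\int_0^{\Var(\mu)}G_{\tau(\lambda)}\dd\lambda-\eta^B\,\E\int_0^T\big(\nu^B_t-p_tX_t-r_t\mu_t+\kappa_tY_t\big)^2\dd t .
\end{equation}
\end{lemma}

\begin{proof}
For real variables $x,y,z,u,v$, put $w=p_tx+r_tz$ and
\begin{align*}
U_t(x,y,z)&=\eta^B(2yw-\kappa_ty^2)+P_tx^2+R_txz,\\
\Lambda_t(x,y,z,u,v)&=\partial_tU+v\,\partial_xU+(u-v)\,\partial_yU+\ell(y,z,u,v).
\end{align*}
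Both functions are affine in $z$, and $U_T=-a^By^2$. Collecting powers of $y$, we find
\begin{align*}
\Lambda_t+\eta^B(u-w+\kappa y)^2
={}&\big[\eta^B\kappa^2-\eta^B\kappa'-\phi^B\big]y^2+\big[2\eta^B(p'x+r'z-\kappa w+cv)+z\big]y\\
&+\big[P'x^2+R'xz+(2Px+Rz)v+\eta v^2-2\eta^Bvw+\eta^Bw^2\big].
\end{align*}
When $v=hz-kx$, the left column of \eqref{eq:ode} says that the first two brackets vanish. The right column says that the third equals $-G'z^2$. Thus
\begin{equation}\label{eq:pointwise}
\Lambda_t(x,y,z,u,h_tz-k_tx)=-G'_tz^2-\eta^B(u-p_tx-r_tz+\kappa_ty)^2 .
\end{equation}

The ordinary chain rule, applied to the absolutely continuous path $t\mapsto U_t(X_t,Y_t,\mu)$, gives
\[
J(\nu^B,v)=U_0(\bar Q_0,Q_0^B,\E[\mu])+\int_0^T\E\big[\Lambda_t(X_t,Y_t,\mu,\nu^B_t,v_t)\big]\dd t .
\]
Everything is integrable, since $\Lambda_t$ is a quadratic form with bounded coefficients. Now $\Lambda_t$ is affine in $z$ and its other four arguments are $\F_t$-measurable, so we may replace $\mu$ by $\mu_t$ under the expectation. Then \eqref{eq:pointwise} applies. It produces the square in \eqref{eq:key} and the term
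\[
-\int_0^TG'_t\,\E[\mu_t^2]\dd t=G_0\,\E[\mu]^2-\int_0^TG'_t\int_0^{\Var(\mu)}\mathbf 1_{\{\Var(\mu_t)>\lambda\}}\dd\lambda\dd t
=G_0\,\E[\mu]^2+\int_0^{\Var(\mu)}G_{\tau(\lambda)}\dd\lambda,
\]
where we used Fubini's theorem and $G_T=0$.
\end{proof}

From now on $(k,h)=(k^{a,b},h^{a,b})$. By \eqref{eq:key}, the broker would like to disclose everything where $G$ is largest, and to make the square vanish. Choose
\begin{equation}\label{eq:tc}
t_c\in\operatorname*{arg\,max}_{t\in[0,T]}G_t,\qquad\qquad
\hat\mu_t=\begin{cases}\E[\mu],&t\le t_c,\\ \mu,&t>t_c,\end{cases}
\end{equation}
and define $\hat\nu^B\in\mathcal A^B$ by the linear system
\begin{equation}\label{eq:loop}
\hat\nu^B=p\hat X+r\hat\mu-\kappa\hat Y,\qquad \hat X'=h\hat\mu-k\hat X,\qquad \hat Y'=\hat\nu^B-\hat X',\qquad(\hat X_0,\hat Y_0)=(\bar Q_0,Q^B_0).
\end{equation}
To solve it, let $\Phi'=\left(\begin{smallmatrix}-k&0\\p+k&-\kappa\end{smallmatrix}\right)\Phi$ with $\Phi_0=I$, and set
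\[
(\hat A^B_t,\hat B^B_t)=(p_t,-\kappa_t)\,\Phi_t,\qquad
\hat C^B_{s,t}=(p_t,-\kappa_t)\,\Phi_t\Phi_s^{-1}\begin{pmatrix}h_s\\ r_s-h_s\end{pmatrix},\qquad \hat D^B_t=r_t .
\]
These four functions are analytic for $(s,t)\in[0,T]^2$.

\begin{theorem}\label{thm:mf}
Let $b\ge0$, let $\mu$ and $Q_0$ be square-integrable, and let $t_c$ be as in \eqref{eq:tc}. The control
\begin{equation}\label{eq:control}
\hat\nu^B_t=\hat A^B_t\bar Q_0+\hat B^B_tQ^B_0+
\begin{cases}
\big(\int_0^t\hat C^B_{s,t}\dd s+\hat D^B_t\big)\,\E[\mu],& t\le t_c,\\[1ex]
\int_0^{t_c}\hat C^B_{s,t}\dd s\;\E[\mu]+\big(\int_{t_c}^t\hat C^B_{s,t}\dd s+\hat D^B_t\big)\,\mu,& t>t_c,
\end{cases}
\end{equation}
maximizes $H^B$ over $\mathcal A^B$, and
\begin{equation}\label{eq:filtration}
\sigma(\hat\nu^B_s:s\le t)=\begin{cases}\{\emptyset,\Omega\},&t\le t_c,\\ \sigma(\mu),&t>t_c.\end{cases}
\end{equation}
If $\Var(\mu)>0$ and $G$ has only one maximizer, then every optimal control equals $\hat\nu^B$ almost everywhere.
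\end{theorem}

\begin{proof}
Formula \eqref{eq:control} is variation of constants in \eqref{eq:loop}.

(i) \emph{Revealed information.} The control is deterministic on $[0,t_c]$. Suppose $t_c<T$. For $t>t_c$, $\hat\nu^B_t$ is a deterministic term plus $\rho_t\mu$, with $\rho$ analytic on $[t_c,T]$. Taking the coefficient of $\mu$ in \eqref{eq:loop}, we have
\[
\rho=px+r-\kappa y,\qquad x'=h-kx,\qquad y'=\rho-x',\qquad x_{t_c}=y_{t_c}=0 .
\]
Assume that $\rho\equiv0$. Then $y=-x$, so $(p+\kappa)x+r\equiv0$. Since $p_T=r_T=h_T=0$ and $\kappa_T>0$, we get $x_T=0$ and then $x'_T=0$. Differentiating $(p+\kappa)x+r\equiv0$ at $T$ now gives $r'_T=0$, whereas \eqref{eq:ode} gives $r'_T=-1/(2\eta^B)$. So $\rho\not\equiv0$, and $\rho$ has finitely many zeros. Every interval $(t_c,t]$ therefore contains a time $s$ at which $\hat\nu^B_s$ determines $\mu$. This proves \eqref{eq:filtration}.

(ii) \emph{Optimality.} By Lemma \ref{lem:mfg}, maximizing $H^B$ amounts to maximizing \eqref{eq:key}, which is at most $J_0+\Var(\mu)G_{t_c}$. For the control $\hat\nu^B$, \eqref{eq:filtration} gives $\mu_t=\hat\mu_t$. Hence $\tau(\lambda)=t_c$ for $0<\lambda<\Var(\mu)$, and $(X,Y)=(\hat X,\hat Y)$, so the square vanishes. The bound is attained.

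(iii) \emph{Uniqueness.} Under the additional assumptions, an optimal control has $\tau(\lambda)=t_c$ for almost every $\lambda\in(0,\Var(\mu))$. So $\Var(\mu_t)$ is $0$ for $t<t_c$ and $\Var(\mu)$ for $t>t_c$, which means that $\mu_t=\hat\mu_t$ for $t\ne t_c$. The square must vanish too, so the control solves \eqref{eq:loop}.
\end{proof}

\begin{remark}\label{rem:compare}
In \cite{BCY}, $t_c$ minimizes the function $\mathcal A$ with $\mathcal A_T=0$ whose derivative multiplies $\E[\mu_t^2]$ in the broker's value. The proof of Lemma \ref{lem:square} identifies this function as $-G$, so \eqref{eq:tc} is the same rule. The case $t_c=T$ means that nothing is disclosed.

Some printed formulas of \cite{BCY} must be corrected before the coefficients are compared. In particular, the constant term of the Riccati equation in \cite[(4.3)]{BCY} lacks a factor $2$. Also, the backward integrals there use $\Gamma_{s,t}$ where the computation in \cite[Section 4.1]{BCY} gives $\Gamma_{t,s}$. For example, if $b=0$ and $a=\phi=\eta$, then $k\equiv1$ and the coefficient of $\mu_t$ in the traders' rate is $h_t=(1-e^{t-T})/(2\eta)$, while \cite[Section 6]{BCY} uses $(e^{T-t}-1)/(2\eta)$. These slips change the values of the coefficients but not the form of the theorem.
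\end{remark}

\section{The Game with Finitely Many Traders}\label{sec:finite}

\subsection{Nash Equilibrium and the Broker's Problem}

Fix $\nu^B\in\mathcal A^B$. As in \cite[Section 5]{BCY}, trader $j\in\{1,\dots,N\}$ chooses a square-integrable rate $\nu^j$, progressive for $\F^j_t=\F_t\vee\sigma(Q_0^j)$. His payoff is \eqref{eq:trader} with $(Q,\nu)=(Q^j,\nu^j)$, where now
\[
v_t=\frac1N\sum_{i=1}^N\nu^i_t,\qquad M_t=\frac1N\sum_{i=1}^N(\nu^i_t)^2 .
\]
A \emph{Nash equilibrium} is a family $(\nu^j)$ in which each rate is optimal when the others are held fixed. The broker maximizes $H^{N,B}(\nu^B)$, the infimum of \eqref{eq:broker} over the Nash equilibria.

\subsection{Approximate Optimality of the Mean Field Control}

\begin{theorem}\label{thm:finite}
Let $b\ge0$, and let $\mu$ and the i.i.d.\ variables $Q_0^j$ be square-integrable. There is a constant $C$, depending only on the parameters, such that for every $N\ge\max\{1,b/(2a)\}$ the control \eqref{eq:control} satisfies
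\[
\sup_{\nu^B\in\mathcal A^B}H^{N,B}(\nu^B)-H^{N,B}(\hat\nu^B)\le\frac CN\big(\bar Q_0^2+\E[\mu^2]\big).
\]
\end{theorem}

The proof rests on two lemmas, stated under the same assumptions. They show that the $N$ traders respond like a mean field population with the modified parameters
\[
a_N=a-\frac b{2N}\ge0,\qquad b_N=b-\frac bN .
\]
Write $(k^N,h^N)=(k^{a_N,b_N},h^{a_N,b_N})$.

\begin{lemma}\label{lem:nash}
Each $\nu^B\in\mathcal A^B$ has exactly one Nash equilibrium, namely
\[
\nu^j_t=v^N_t+g^{a_N}_t(Q^j_0-\bar Q_0),\qquad\text{where}\quad v^N_t=h^N_t\mu_t-k^N_tX^N_t,\quad X^N_t=\bar Q_0+\int_0^tv^N_s\dd s .
\]
\end{lemma}

\begin{lemma}\label{lem:constant}
The difference $H^{N,B}(\nu^B)-J(\nu^B,v^N)$ does not depend on $\nu^B$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $p^N,r^N,G^N$ be given by \eqref{eq:ode} with $(k^N,h^N)$ in place of $(k,h)$. The function $\kappa$, and the constant $b$ in the definition of $c$, are unchanged. Together, \eqref{eq:kh} and \eqref{eq:ode} form a polynomial differential system whose solution exists on $[0,T]$ for all $(\alpha,\beta)\in[0,a]\times[0,b]$. The solution is therefore smooth in $(t,\alpha,\beta)$ on a compact box. Hence $k^N,h^N,p^N,r^N,G^N$ are uniformly within $C/N$ of $k,h,p,r,G$.

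By Lemmas \ref{lem:constant} and \ref{lem:square}, $H^{N,B}$ is given, up to a constant, by \eqref{eq:key} with these coefficients. Since $\mu_t=\hat\mu_t$ for the control $\hat\nu^B$, we obtain
\begin{equation}\label{eq:regret}
\sup H^{N,B}-H^{N,B}(\hat\nu^B)\le\Var(\mu)\big(\max G^N-G^N_{t_c}\big)+\eta^B\,\E\int_0^T\Delta_t^2\dd t .
\end{equation}
Here $\Delta=\hat\nu^B-p^NX^N-r^N\hat\mu+\kappa Y^N$, and $X^N,Y^N$ are the processes of Lemma \ref{lem:square} for $k^N$, $h^N$ and $\hat\nu^B$. As $t_c$ maximizes $G$, we have $\max G^N-G^N_{t_c}\le2\|G^N-G\|_\infty\le C/N$. Since $X^N+Y^N=\hat X+\hat Y$, \eqref{eq:loop} gives
\[
\Delta=(p-p^N)\hat X+(r-r^N)\hat\mu+(p^N+\kappa)(\hat X-X^N).
\]
The paths $\hat X$ and $X^N$ start at $\bar Q_0$ and solve linear equations driven by $\hat\mu$, with coefficients that differ by at most $C/N$. Gronwall's lemma yields $|\Delta_t|\le\frac CN(|\bar Q_0|+|\E[\mu]|+|\mu|)$. Insert both bounds in \eqref{eq:regret}.
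\end{proof}

\subsection{Proof of Lemmas \ref{lem:nash} and \ref{lem:constant}}

\begin{proof}[Proof of Lemma \ref{lem:nash}]
In the payoff of trader $j$, his own impact $\frac bNQ^j\nu^j$ changes $a$ into $a_N$. For $i\ne j$, integrating first over $Q_0^i$ gives $\E[Q^j_t\nu^i_t]=\E[Q^j_t\bar\nu^i_t]$. His payoff is therefore \eqref{eq:single} with
\[
\alpha=a_N,\qquad\theta=\mu+\frac bN\sum_{i\ne j}\bar\nu^i,\qquad\G=\F^j,
\]
and the Nash equilibria are the solutions of the corresponding $N$ equations \eqref{eq:foc}. Split each into its average and its remainder, as in Lemma \ref{lem:mfg}. The remainder says that $\nu^j-\bar\nu^j$ solves $\mathrm E(a_N,0;Q_0^j-\bar Q_0,0)$. Subtracting two averaged equations shows that $\bar\nu^i-\bar\nu^j$ solves $\mathrm E(a_N,-b/N;0,0)$, so it vanishes by Lemma \ref{lem:linear}. The common value of the $\bar\nu^j$ then solves $\mathrm E(a_N,b_N;\bar Q_0,\mu)$, and Lemma \ref{lem:linear} gives the stated formulas. Conversely, these formulas satisfy both parts of each equation.
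\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:constant}]
We use \eqref{eq:brokerJ}. By Lemma \ref{lem:nash}, $M_t-v_t^2$ is $(g_t^{a_N})^2$ times the empirical variance of the $Q_0^j$, which does not involve $\nu^B$. Next, $v=v^N+\varepsilon g^{a_N}$ with $\varepsilon=\frac1N\sum_j(Q_0^j-\bar Q_0)$. Replacing $v^N$ by $v$ thus shifts the broker's inventory by $-\varepsilon\int_0^tg^{a_N}_s\dd s$. Expand the quadratic functional $J(\nu^B,v)$ in powers of $\varepsilon$. The term of order zero is $J(\nu^B,v^N)$. The term of order one has mean zero, because $\varepsilon$ is centered and independent of $\Omega^B$. The term of order two is $\E[\varepsilon^2]$ times a number that depends only on $N$ and the parameters.
\end{proof}

\section{A Numerical Example}\label{sec:example}

This section is not needed for the proofs. It shows that $t_c$ can lie strictly between $0$ and $T$. Take
\[
T=5,\qquad a=5,\qquad\eta=\tfrac12,\qquad\eta^B=\phi^B=1,
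\]
and first consider the limiting values $b=\phi=a^B=0$. The systems \eqref{eq:kh} and \eqref{eq:ode} still have solutions on $[0,T]$, with $k_t=10/(1+10(T-t))$ and $\kappa_t=\tanh(T-t)$. So Lemma \ref{lem:linear} and identity \eqref{eq:pointwise} remain valid.

Integrate \eqref{eq:pointwise} over $[T-L,T]$, with $z=1$ and zero initial inventories. This shows that $G_{T-L}$ is the maximum over $u$ of $\int\ell(y,1,u,v)\dd t$ on that interval, where $y'=u-v$ and $v$ is the traders' response to a unit drift. Shift the interval to $[0,L]$. Equation $\mathrm E(5,0;0,1)$ gives
\[
v_t=L-t-d,\qquad d=\frac{5L^2}{1+10L}.
\]
Substituting $u=y'+v$ and integrating by parts, we get
\[
G_{T-L}=\max_{y:\,y_0=0}\Big\{2d\,y_L-\int_0^L\big(y+y^2+(y')^2\big)\dd t\Big\}-\frac12\int_0^Lv^2\dd t .
\]
The maximizer solves $y''=y+\frac12$ with $y_0=0$ and $y'_L=d$. It is $y_t=-\frac12+\big(\frac12\cosh(L-t)+d\sinh t\big)/\cosh L$, so
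\[
G_{T-L}=d^2\tanh L-d\Big(1-\frac1{\cosh L}\Big)+\frac{L-\tanh L}4-\frac{(L-d)^3+d^3}6 .
\]
This gives $G_0\approx-0.626$, $G_2\approx0.162$ and $G_5=0$. Solutions of \eqref{eq:kh} and \eqref{eq:ode} depend continuously on the parameters, so $G_2>\max\{G_0,G_5\}$ for all sufficiently small positive $b$, $\phi$ and $a^B$. For such parameters, $0<t_c<T$.

\section{Conclusion}

The disclosure rule of Bergault, Cardaliaguet and Yan follows from the payoff identity \eqref{eq:key}. A unit of variance released at time $t$ is worth $G_t$ to the broker, so he can do no better than release all of it where $G$ is largest. With $N$ traders the same identity holds, with coefficients changed by $O(1/N)$, and this gives approximate optimality. Both conclusions hold for every $b\ge0$ under second moment assumptions, the second as soon as $N\ge b/(2a)$.

\end{document}
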